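\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prob}{\operatorname{\mathbf{Pr}}}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\vals}{\mathbf v}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\la}{\textsf{LA}}
\newcommand{\lap}{\textsf{LAP}}
\newcommand{\lapone}{\textsf{LAP}_{1}}
\newcommand{\lapfix}{\textsf{LAP}_{\mathrm{fix}}}
\newcommand{\dd}{\,\mathrm d}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1: }}{\qed\medskip}

\begin{document}

\title{Lookahead Auctions with Pooling Beat One Half for Correlated Values with Two or More Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lookahead Auctions with Pooling for Two or More Units}
\institute{}
\maketitle

\begin{abstract}
A lookahead auction with pooling (\lap), due to Feldman, Gravin, Tang and Wald, raises a common price, possibly in jumps, and personalizes prices only at the end. For a single item, it earns $4/7$ of the optimal revenue from independent bidders, but guarantees no more than $1/2$ for correlated bidders. We extend the format to $k$ identical units and unit-demand bidders, and show that this barrier disappears with the second unit. For every $k\ge2$ and every joint prior with bounded support, one jump suffices for more than $0.541$ of the optimal revenue. For $k=2$, no \lap\ can guarantee more than $6/11\approx0.545$. For large $k$ our guarantee exceeds $4/7$, still under arbitrary correlation. For independent values we find the exact limit of the worst-case ratio as $k\to\infty$. It is approximately $0.5899$, and a single pool announced in advance attains it.
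\end{abstract}

\section{Introduction}

A seller with $k$ identical units has an obvious way to choose her customers: raise one price until only $k$ bidders are left. The revenue-optimal auction is far less transparent. For independent values it ranks the bidders by personal virtual values~\cite{Myerson81}, and for correlated values it may use one bidder's bid to extract the entire value of another. It is therefore useful to know how much revenue is compatible with a common ascending price. Our benchmark is the best auction that is dominant-strategy incentive compatible (DSIC) and ex-post individually rational (IR).

\paragraph{Lookahead auctions and pooling.}
The lookahead auction (\la) runs the ascending price and then makes a personal offer to each remaining bidder. It earns half of the optimal revenue under any joint prior. Ronen~\cite{Ronen01} proved this for one item, and Chawla, Fu and Karlin~\cite{CFK14} for matroids, which include $k$ units.

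Feldman, Gravin, Tang and Wald~\cite{FGTW22} let the price \emph{jump}. If a jump eliminates everyone, the item is sold by lottery at the old price. They call the format \emph{lookahead with pooling} (\lap), and study it for a single item. They prove a guarantee of $4/7$ for independent values. They also construct a correlated prior on which \lap\ gets only $1/2+o(1)$ of the optimum.

This suggests that pooling needs independence. We ask whether the negative result is instead a consequence of selling only one unit: \emph{what does pooling guarantee when there are several units to ration?} The format extends directly. If a jump leaves fewer than $k$ bidders, the spare units are sold by lottery among those who just left, and the survivors get the discount that truthfulness requires. The next example shows why supply might matter.

\begin{example}
Let $X>0$ be a random scale that the seller does not observe. A \emph{weak} bidder has value $X$. A \emph{strong} bidder has value $X\xi$, with her own independent $\xi\in[1,H]$, where $\Prob[\xi\ge r]=1/r$ and $H$ is large.

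Take one unit and one bidder of each kind. The seller would like to jump from $X$ to $HX$. However, the ascending price reveals $X$ only when the weak bidder leaves, and then nobody remains to pool with. The hard instance of~\cite{FGTW22} is built on this difficulty.

Now take two units and two bidders of each kind. Given $X$, \la\ earns $2X$. A \lap\ can wait for the first weak bidder to leave, and then jump from $X$ to $HX$ with three bidders. Both units are sold for at least $X$. Each strong bidder survives with probability $1/H$, and then pays an additional $(H-1)X/3$ or more. The revenue tends to $8X/3$, whatever the distribution of $X$.
\end{example}

In general, \la\ loses nearly half of the revenue only if most of the $k$ highest losers have nearly the same value. When $k\ge2$, the departure of one of them tells the seller when to pool the others.

\subsection{Our Results}

All results are for unit-demand bidders and priors with bounded support. As in~\cite{Ronen01,CFK14,FGTW22}, a final offer may depend on the prior and on the other bids. Our main result is that one extra unit removes the barrier of $1/2$.

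\medskip\noindent{\bf Theorem:}
For every $k\ge2$ and every joint prior, \lap\ with at most one jump earns a fraction at least
\[
\max\left\{\frac1{1+e^{-1/6}},\ \frac1{4\ln2-\frac{41}{40}+\frac3k}\right\}
\]
of the optimal revenue.
\medskip

The first term exceeds $0.541$, and its jump is chosen without looking at the prior. The second tends to $0.572\ldots$ and exceeds $4/7$ for $k\ge1250$. Our upper bound shows that the first term is within $0.004$ of the best guarantee for two units.

\medskip\noindent{\bf Theorem:}
For every $k\ge2$, the guarantee of \lap\ over correlated priors is at most $1/(1+\frac1k+\dots+\frac1{2k-1})$, with any number of jumps. For $k=2$ this is $6/11$.
\medskip

For independent values and large supply we obtain the exact answer. Define
\begin{equation}\label{eq:Gamma}
\Gamma=1+\sup_{0<a<1}\ a\ln\left(\frac1a+\frac{\ln(1/a)}{1-a}\right).
\end{equation}
Numerically, the maximizer is $a\approx0.925$ and $1/\Gamma\approx0.5899$.

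\medskip\noindent{\bf Theorem:}
For independent values, the worst-case ratio of \lap\ to the optimal revenue converges to $1/\Gamma$ as $k\to\infty$. The limit is the same if the seller may use only one pool, fixed before the auction.
\medskip

Thus, in the worst case and in this limit, the seller gains nothing from further jumps or from watching who leaves. Without pooling, the ratio is $1/2$ for every $k$. To see this, take $k$ bidders of each kind in the example, with $X=1$. Then \la\ earns $k$, while offering $H$ to the strong bidders and the unsold units to the weak ones earns $2k-k/H$.

We do not determine the exact ratio for any fixed $k\ge2$. For correlated values and large $k$, our bounds place it between $0.572$ and $1/\Gamma+o(1)$.

\subsection{Related Work}

The closest works are Feldman et al.~\cite{FGTW22}, who treat pooling for one item, and Chawla, Fu and Karlin~\cite{CFK14}, who treat many units without pooling. The bound of $1/2$ in the latter is the best earlier guarantee we know that applies to our format for $k\ge2$. Our benchmark refines the split into top bidders and other bidders used in~\cite{Ronen01,CFK14}.

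Dobzinski, Fu and Kleinberg~\cite{DFK11} and Chen, Hu, Lu and Wang~\cite{CHLW11} beat $1/2$ for one item and correlated values by running an unrestricted optimal auction among the $\ell\ge2$ highest bidders. Those auctions are not confined to a common price. The ratio in~\cite{CHLW11} is $1/(1+e^{-(1-1/\ell)})$. Our first constant has the same form, and our averaging over jump lengths is similar in spirit to their analysis.

Rationing lets a monopolist attain the concave envelope of her revenue function; see Wilson~\cite{Wilson88}, Bulow and Roberts~\cite{BR89}, and Loertscher and Muir~\cite{LM22}. Section~\ref{sec:ind} applies this idea to a function that allows personal prices on one side of the market-clearing quantity only. The multi-unit lottery itself also appears in the pooling auction with two bid levels in~\cite{Robust}. Our correlated upper bound combines the encoding of low values in high values from~\cite{FGTW22} with i.i.d.\ equal-revenue values, which Goldberg, Hartline, Karlin and Saks~\cite{GHKS04} used to bound all truthful auctions at once.

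\section{Preliminaries}

There are $k$ identical units and $n>k$ bidders, each of whom wants one unit. The profile $\vals=(v_1,\dots,v_n)$ of nonnegative values comes from a known prior with bounded support. The prior may have atoms. A mechanism maps bids to allocation probabilities $x_i\in[0,1]$, with $\sum_ix_i\le k$, and to expected payments $p_i$. It is DSIC if bidding $v_i$ maximizes $v_ix_i-p_i$ for all bids of the others, and IR if this maximum is always nonnegative. We write $\opt$ for the supremum of the expected revenue of such mechanisms, which may be randomized.

We rank bidders by value and break ties by index. Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the sorted values, with $v_{(\ell)}=0$ for $\ell>n$. Let $W$ be the set of the $k$ top bidders, and let $c=v_{(k+1)}$. We write $N(p)$ for the number of bidders with value at least $p$, and $N_{-i}(p)$ for the same count without bidder $i$.

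\paragraph{Posted prices.}
We use the following classical fact~\cite{Myerson81,RZ83}. For a single buyer with a bounded random value $v$, any DSIC and IR mechanism $(x,p)$, and any cost $\theta\ge0$,
\begin{equation}\label{eq:posted}
\E[p(v)-\theta x(v)]\le\max_r\ (r-\theta)\Prob[v\ge r].
\end{equation}

\paragraph{Pooling with $k$ units.}
We describe the auction for truthful bids. It is run on sealed bids, and an offer is accepted if the bid is at least the price.

\begin{definition}[$k$-unit \lap]
The cutoff starts at $0$, with all bidders active. While more than $k$ bidders are active, the seller raises the cutoff in one of two ways.
\begin{itemize}
\item \emph{Continuously.} Bidders leave one at a time, lowest rank first, when the cutoff reaches their values. The seller may interrupt before or after any departure.
\item \emph{By a jump} from the current cutoff $s$ to some $t>s$. All active bidders with values below $t$ leave together.
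\end{itemize}
Her decisions may depend on the prior, on her coins, and on the identities and bids of those who have left. The last step determines the outcome.
\begin{enumerate}
\item If it is a departure in a continuous phase, each of the $k$ remaining bidders is offered a price $r_i$ that is at least the cutoff.
\item Suppose it is a jump from $s$ to $t$ that starts with $m>k$ bidders and leaves $N\le k$ survivors. Then $k-N$ of the $m-N$ bidders who just left, chosen uniformly, buy a unit at price $s$. Each survivor $i$ is offered the price $s$ with probability $\frac{k-N+1}{m-N+1}$, and a price $r_i\ge t$ otherwise.
\end{enumerate}
In both cases $r_i$ may depend on all bids except that of $i$.
\end{definition}

A survivor's chance of the low price is the chance she would have had in the lottery. For $k=1$ and optimal prices $r_i$, this is the auction of~\cite{FGTW22}. With no jumps and optimal prices, it is the lookahead auction of~\cite{CFK14}. Appendix~\ref{app:truth} proves the next statement.

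\begin{theorem}\label{thm:truth}
Every $k$-unit \lap\ is DSIC and IR.
\end{theorem}

We write $\la$ for the revenue of the lookahead auction and $\lap$ for the supremum over all \lap\ auctions. The supremum over those with at most one jump is $\lapone$. It is $\lapfix$ if, in addition, the endpoints $s,t$ are fixed in advance. Thus $\la\le\lapfix\le\lapone\le\lap$.

\paragraph{An upper bound on the optimal revenue.}
On the event $i\in W$, the numbers $c=v_{(k+1)},v_{(k+2)},\dots$ are functions of $\vals_{-i}$. For $i\in W$, define
\begin{gather*}
q_i(r)=\Prob[v_i\ge r\mid \vals_{-i},\ i\in W],\\
R_i(t)=\max_{r\ge\max\{t,c\}}r\,q_i(r),\qquad
P_i(\theta)=\max_{r\ge c}\,(r-\theta)\,q_i(r).
\end{gather*}
Let $R_i=R_i(c)$. Then $R_i\ge c$ and $\la=\E\sum_{i\in W}R_i$. Inside an expected sum over $i\in W$, we may exchange $\one{v_i\ge r}$ and $q_i(r)$ whenever $r$ and the coefficient of the term are functions of $\vals_{-i}$.

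\begin{lemma}\label{lem:bench}
Let $\theta$ be a nonnegative constant or one of $v_{(k+1)},v_{(k+2)},\dots$. Then
\[
\opt\le\E\Big[k\theta+\sum_{\ell>k}(v_{(\ell)}-\theta)^++\sum_{i\in W}P_i(\theta)\Big].
\]
\end{lemma}

\begin{proof}
Feasibility gives $\sum_ip_i\le k\theta+\sum_i(p_i-\theta x_i)$. For $i\notin W$, IR gives $p_i-\theta x_i\le(v_i-\theta)^+$. For the other terms, condition on $\vals_{-i}$ and on $i\in W$, which fixes $\theta$, and apply~\eqref{eq:posted}. Since $v_i\ge c$, no price below $c$ does better than $c$. The conditional expectation is therefore at most $P_i(\theta)$.\qed
\end{proof}

\section{Multi-Unit \lap\ for Correlated Values}

We begin with the guarantee that holds for every $k\ge2$. Subsection~\ref{sec:large} improves it for large $k$, and Subsection~\ref{sec:upper} gives the upper bound.

\begin{theorem}\label{thm:main}
For every $k\ge2$ and every joint prior, $\opt\le(1+e^{-1/6})\,\lapone$.
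\end{theorem}

Fix an integer $1\le j\le k-1$ and a number $z\in(0,1)$, and put
\[
s=v_{(k+j+1)},\qquad t=s/z,\qquad w_j=\frac j{k+j}.
\]
Let $J(j,z)$ be the expected revenue of the following auction.
\begin{enumerate}
\item Raise the cutoff continuously until at most $k+j$ bidders remain. The cutoff is now $s$.
\item If $s>0$, jump to $t$.
\item If more than $k$ bidders remain, finish continuously. In every case, use optimal final prices.
\end{enumerate}
For $j=0$ we use the same notation and set $J(0,z)=\la$. Theorem~\ref{thm:main} needs only the first part of the next lemma.

\begin{lemma}\label{lem:jump}
Let $0\le j\le k-1$ and $z\in(0,1)$.
\begin{enumerate}
\item[(i)] $J(j,z)\ge\E\big[ks+(1-z)\,w_j\sum_{i\in W}R_i(t)\big]$.
\item[(ii)] If $z\le\min\{\frac59,1-w_j\}$, then
$J(j,z)\ge\E\big[(k-1-\frac9{25}zj)\,s+w_j\sum_{i\in W}R_i(t)\big]$.
\end{enumerate}
\end{lemma}

We derive the theorem first and return to the lemma afterwards.

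\begin{proofof}{Theorem~\ref{thm:main}}
For $0\le j\le k-1$, let
\[
S_j=k\,\E[v_{(k+j+1)}],\qquad G_j=\E\sum_{i\in W}P_i(v_{(k+j+1)}).
\]
Both numbers lie in $[0,\la]$. Lemma~\ref{lem:bench} with $\theta=v_{(k+j+1)}$ reads
\begin{equation}\label{eq:benchj}
\opt\le G_j+\frac1k\sum_{\ell=0}^{j-1}S_\ell+\Big(1-\frac jk\Big)S_j.
\end{equation}

Take $j=\lfloor k/2\rfloor$ and $y=j/k$, so that $y\in[\frac13,\frac12]$. Let
$a=(1-y)w_j=\frac{y(1-y)}{1+y}$. Then $a\ge\frac16$, because
$6y(1-y)-(1+y)=(3y-1)(1-2y)\ge0$.

Draw $u$ with density $1/(au)$ on $(e^{-a},1)$, and let $z=1-u$. Fix a profile, a bidder $i\in W$ and a positive price $r\ge c$. If $u\le1-s/r$, then $t\le r$, and so $R_i(t)\ge rq_i(r)$. Hence
\[
a\,\E_u[uR_i(t)]\ \ge\ \Big(1-\frac sr-e^{-a}\Big)rq_i(r)\ \ge\ (r-s)q_i(r)-e^{-a}R_i.
\]
Maximize over $r$, sum over $W$, and apply Lemma~\ref{lem:jump}(i). This gives
\[
(1-y)\,\E_uJ(j,1-u)\ge(1-y)S_j+G_j-e^{-a}\la.
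\]
The middle term of~\eqref{eq:benchj} is at most $y\,\la$. Therefore
\begin{equation}\label{eq:mix}
\opt\le(1-y)\,\E_uJ(j,1-u)+(y+e^{-a})\,\la\le(1+e^{-1/6})\,\lapone.
\end{equation}
\end{proofof}

\begin{remark}
By~\eqref{eq:mix}, one randomized rule achieves the bound for all priors. With probability $(1-y)/(1+e^{-a})$, multiply the cutoff by $1/(1-u)$ when $\lfloor3k/2\rfloor$ bidders remain. Otherwise do not jump. The prior and the identities of the bidders enter only through the final offers.
\end{remark}

\begin{proofof}{Lemma~\ref{lem:jump}}
For $j=0$, both parts follow from $\la\ge k\,\E c$. Let $j\ge1$, $m=k+j$ and $w=w_j$. When $i\in W$, the profile $\vals_{-i}$ determines whether $t\le c$. We may therefore bound the contributions of the two cases separately.

\medskip\noindent{\bf Case 1:} $t\le c$.
The auction ends as \la\ does, and earns $\sum_{i\in W}R_i$ in expectation. Here $R_i(t)=R_i$ and $s\le zc\le zR_i$. Thus $R_i\ge s+(1-z)R_i(t)$. This implies (i), and it implies (ii) when $1-z\ge w$.

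\medskip\noindent{\bf Case 2:} $t>c$.
Now $s>0$, the jump starts with exactly $m$ bidders, and it is the last step. Its $N=N(t)$ survivors all lie in $W$. A survivor $i$ is offered the high price $r_i$ with probability
\[
\omega_i=\frac j{m-N_{-i}(t)}\ge w,
\]
which is a function of $\vals_{-i}$. The revenue at the given profile is
\[
ks+\sum_{i\in W}\omega_i\big(r_i\one{v_i\ge r_i}-s\one{v_i\ge t}\big).
\]
In expectation we may replace it by
\begin{equation}\label{eq:jumprev}
ks+\sum_{i\in W}\omega_i\big(R_i(t)-s\,q_i(t)\big).
\end{equation}
Part (i) follows, since $sq_i(t)=z\,tq_i(t)\le zR_i(t)$.

For part (ii), use $\omega_iR_i(t)\ge wR_i(t)+(\omega_i-w)\,tq_i(t)$ and exchange $q_i(t)$ for $\one{v_i\ge t}$. In expectation,~\eqref{eq:jumprev} is then at least
\[
ks+w\sum_{i\in W}R_i(t)-\Delta,\qquad\text{where }\
\Delta=\sum_{i:\,v_i\ge t}\big(\omega_is-(\omega_i-w)t\big).
\]
We show that $\Delta\le(1+\frac9{25}zj)s$ at every profile. This is clear if $N=0$. Otherwise let $x=(N-1)/m\in[0,1)$. Every survivor has $\omega_i=w/(1-x)$, so
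\[
\Delta=sj\Big(x+\frac1m\Big)\frac{1-x/z}{1-x}\ \le\ s+sj\,\frac{x(1-x/z)}{1-x}.
\]
The last fraction is at most $\frac9{25}z$ if and only if
$\frac{x^2}z-(1+\frac9{25}z)x+\frac9{25}z\ge0$.
This quadratic in $x$ has discriminant $(1+\frac9{25}z)^2-\frac{36}{25}$, which is nonpositive for $z\le\frac59$.
\end{proofof}

\subsection{Extension to Large Supply}\label{sec:large}

With many units, it pays to randomize the time of the jump as well as its length.

\begin{theorem}\label{thm:large}
For every $k\ge2$ and every joint prior,
$\opt\le\big(4\ln2-\frac{41}{40}+\frac3k\big)\lapone$.
\end{theorem}

\begin{proof}
If $\lapone=0$, then $\opt=0$ by Theorem~\ref{thm:main}. Otherwise scale the values so that $\lapone=1$. For $y\in(0,1)$, let $j=\lfloor ky\rfloor$, $S(y)=S_j$ and $g(y)=1-G_j$. Both functions take values in $[0,1]$. Inequality~\eqref{eq:benchj} becomes
$\opt\le1-g(y)+\int_0^yS+(1-y)S(y)$.
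Integrating against $2y\dd y$ gives
\begin{equation}\label{eq:integrated}
\opt\le1+\int_0^1\big[(1-y)(1+3y)S(y)-2y\,g(y)\big]\dd y.
\end{equation}

Fix $y$ and a number $0<a\le\min\{\frac59,\frac1{1+y}\}$, and note that $a\le1-w_j$. Draw $z$ uniformly from $(0,a)$. For a positive price $r\ge c$, we have $t\le r$ with probability at least $1-s/(ar)$. Hence
\[
a\,\E_zR_i(t)\ge(ar-s)q_i(r)\ge(r-s)q_i(r)-(1-a)R_i.
\]
Maximize over $r$ and apply Lemma~\ref{lem:jump}(ii). Since $\la\le1$, we get
\[
1\ge\Big(1-\frac1k-\frac9{50}\cdot\frac{aj}k\Big)S(y)+\frac{w_j}a\big(a-g(y)\big).
\]
We have $j/k\le y$ and $\frac y{1+y}-\frac1k\le w_j\le\frac y{1+y}$. Therefore
\begin{equation}\label{eq:pointwise}
\Big(1-\frac9{50}ay\Big)S(y)\le\frac1{1+y}+\frac{y\,g(y)}{a(1+y)}+\frac2k.
\end{equation}
We choose
\[
a=b+\frac{yb^2}5,\qquad\text{where }\
b=\frac{(1-y)(1+3y)}{2(1+y)}=4-\frac32(1+y)-\frac2{1+y}.
\]
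Since $yb\le y(1-y)\le\frac14$, we have $a\le\frac{21}{20}b$. This choice has three properties.
\begin{itemize}
\item $(1+y)a\le\frac7{10}$, because $(1-y)(1+3y)\le\frac43$.
\item $a\le\frac59$. If $y\ge\frac13$, then $b\le\frac12$ and $a\le0.525$. If $y\le\frac13$, then $b\le4-2\sqrt3<0.536$ gives $a<0.536+0.536^2/15<\frac59$.
\item $a(1-\frac9{50}ay)\ge b$, because $a-b=\frac15yb^2$ and $a^2\le(\frac{21}{20})^2b^2\le\frac{10}9b^2$.
\end{itemize}
By the first two, inequality~\eqref{eq:pointwise} applies. Multiply it by $2(1+y)a$ and use the first and third. The result is
\[
(1-y)(1+3y)S(y)-2y\,g(y)\le2a+\frac3k.
\]
Finally, $\int_0^12b\dd y=\frac72-4\ln2$ and $\int_0^12yb^2\dd y=40\ln2-\frac{221}8$. Thus $1+\int_0^12a\dd y=4\ln2-\frac{41}{40}$, and~\eqref{eq:integrated} gives the theorem.\qed
\end{proof}

\subsection{An Upper Bound}\label{sec:upper}

We start from i.i.d.\ values on which no truthful auction earns more than $n$. We then write the low values into the last digits of the high values. A general auction can use this information, but the ascending price reveals it too late.

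Let $k\ge2$ and $n=2k$. Fix a large $H$ and a small $\delta\in(0,\frac12)$.
\begin{itemize}
\item Draw $\xi_1,\dots,\xi_n$ independently from $[1,H^2]$, with
$\Prob[\xi_i\ge r]=\frac{1/r-H^{-2}}{1-H^{-2}}\le\frac1r$. The density is at most $2$.
\item A \emph{message} is a pair $(L,\mathbf b)$, where $L$ is a set of $k$ bidders and $\mathbf b$ assigns to each $i\in L$ a multiple $b_i$ of $\delta$ in $[0,H^2]$. Give the finitely many messages distinct codes in $(0,\delta)$. A bid \emph{carries} a message if its remainder modulo $\delta$ is the code of that message.
\item Let $L$ be the set of the $k$ bidders with the lowest $\xi_i$, and let $b_i=\delta\lfloor\xi_i/\delta\rfloor$. For $i\in L$, set $v_i=\xi_i$. For $i\notin L$, let $v_i$ be $\delta\lceil\xi_i/\delta\rceil$ plus the code of $(L,\mathbf b)$.
\end{itemize}
Then $\xi_i\le v_i<\xi_i+2\delta$, and $W$ is the complement of $L$. Almost surely, no value of a bidder in $L$ carries a message.

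\begin{theorem}\label{thm:upper}
For every $k\ge2$ and $\varepsilon>0$, there are $H$ and $\delta$ for which this prior satisfies
$\lap\le\Big(\big(1+\sum_{m=k}^{2k-1}\frac1m\big)^{-1}+\varepsilon\Big)\opt$.
\end{theorem}

\begin{proof}
We first bound $\opt$ from below. Bidder $i$ gets no offer if some other bid is at least $H$. Otherwise, look for a message $(L,\mathbf b)$ with $i\in L$ such that all bids outside $L$ carry it and no bid in $L\setminus\{i\}$ carries any message. There is at most one such message. Offer $i$ the price $b_i$ if it exists, and the price $H$ if it does not. The offer ignores her bid, so the mechanism is DSIC and IR.

It is also feasible at every bid profile. If some bid is at least $H$, at most one bidder gets an offer. If not, every buyer buys under a message. Suppose that $i$ and $i'$ buy under different messages, with sets $L$ and $L'$. A bid carries at most one message, so the complements of $L$ and $L'$ are disjoint. Hence $L$ is the complement of $L'$, and every bid in $L$ carries a message. This is a contradiction, because $L\setminus\{i\}$ is nonempty. So all buyers lie in one set of size $k$.

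If all $\xi_i$ are below $H-1$, each of the $k$ lowest bidders pays at least $\xi_i-\delta$. If $\xi_i\ge H$ and all the others are below $H-1$, then only $k-1$ other bids carry a message, and $i$ pays $H$. Thus
\[
\opt\ge nH\Prob[\xi_1\ge H]\Prob[\xi_1<H-1]^{n-1}
+\E\Big[\one{\xi_{(1)}<H-1}\sum_{\ell>k}\xi_{(\ell)}\Big]-k\delta.
\]
As $H\to\infty$, the first term tends to $n$. Under the quantile coupling, $\xi_{(\ell)}$ tends to $1/U_\ell$, where $U_\ell$ is the $\ell$-th smallest of $n$ uniform variables on $[0,1]$. We have $\E[1/U_\ell]=n/(\ell-1)$. By Fatou's lemma,
\begin{equation}\label{eq:optlow}
\opt\ge n\Big(1+\sum_{m=k}^{2k-1}\frac1m\Big)-o(1)-k\delta,
\end{equation}
where the $o(1)$ term vanishes as $H\to\infty$ and does not depend on $\delta$.

Next, take any \lap\ auction $A$, and fix the coins that it uses for cutoffs and prices. Before the last step only bidders of $L$ leave, and the last step is the one in which the highest of them leaves. Hence the cutoff rule of $A$ takes the same steps on $\vals$ and on $\boldsymbol\xi$, including the last. Moreover, on the event $i\in W$, both these steps and $\vals_{-i}$ are functions of $\boldsymbol\xi_{-i}$.

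Define a \lap\ auction $A'$ for the values $\boldsymbol\xi$. It uses the cutoff rule of $A$. Its final price for a survivor $i$ is the larger of the final cutoff and $r_i(\vals_{-i})-2\delta$. The $\xi_i$ are independent, so Theorem~\ref{thm:truth} and~\eqref{eq:posted} show that $A'$ earns at most $n$.

Call a profile \emph{bad} if the last step is a jump to some $t$ and a bidder $i\in W$ has $\xi_i\in[t-2\delta,t)$. For such a bidder, $t$ is a function of $\boldsymbol\xi_{-i}$. The probability of a bad profile is therefore at most $4n\delta$. At any other profile, $A$ and $A'$ have the same survivors and the same lotteries. A survivor who accepts her final price in $A$ also accepts it in $A'$, and pays at most $2\delta$ less. Consequently,
\[
\lap\le n+2k\delta+4n\delta\cdot k(H^2+1).
\]
Compare this with~\eqref{eq:optlow}, choosing first $H$ large and then $\delta$ small.\qed
\end{proof}

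\section{Multi-Unit \lap\ for Independent Valuations}\label{sec:ind}

In this section we show that $1/\Gamma$ is the limiting ratio for independent values. No regularity is assumed. For $a\in[0,1]$, write $\lambda=1-a$ and define
\[
h=h(a)=\int_1^\infty\frac{a\dd t}{t(t-\lambda)},\qquad f(a)=\lambda h+a\ln(1+h).
\]
The integrand is at most $t^{-2}$, so $h\in[0,1]$. We have $h(0)=0$ and $h(1)=1$, and $h=\frac a\lambda\ln\frac1a$ in between. Thus $f$ is continuous on $[0,1]$, and~\eqref{eq:Gamma} says that $\Gamma=1+\max f$.

\begin{theorem}\label{thm:ind}
For independent values, $\lapfix\ge\big(1/\Gamma-O(k^{-1/5})\big)\opt$. The implied constant does not depend on $n$ or on the prior.
\end{theorem}

Let $\varepsilon=k^{-1/5}$. We may assume that $\varepsilon\le\frac1{10}$. Define the demand per unit, and the revenue per unit from personal prices of at least $t$, by
\[
d(t)=\frac1k\sum_i\Prob[v_i\ge t],\qquad
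M(t)=\frac1k\sum_i\max_{r\ge t}\,r\Prob[v_i\ge r]\ \ge\ t\,d(t).
\]
Call a price $p$ \emph{low} if $d(p)\ge1+\varepsilon$, and \emph{high} if $d(p)\le1-\varepsilon$.

\begin{lemma}\label{lem:fluid}
Let the values be independent, and let $V=\lapfix/((1-7\varepsilon)k)$.
\begin{enumerate}
\item[(i)] If $s$ is low and $t$ is high, then $\alpha\,s\,d(s)+(1-\alpha)M(t)\le V$, where $\alpha=\frac{1-d(t)}{d(s)-d(t)}$.
\item[(ii)] If $t$ is high, then $M(t)\le V$.
\item[(iii)] Every price above $V$ is high.
\end{enumerate}
\end{lemma}

Again we use the lemma before proving it.

\begin{proofof}{Theorem~\ref{thm:ind}}
If $V=0$, then $\la=0$, and $\opt=0$ by~\eqref{eq:benchj}. Otherwise scale the values so that $V=1$. In particular, $\la\le k$. Let
\[
\lambda=\inf_{t\text{ high}}\frac{1-M(t)}{1-d(t)},\qquad a=1-\lambda.
\]
Part (ii) of the lemma gives $\lambda\ge0$, and a price above all values gives $\lambda\le1$. Part (i) rearranges to $\frac{sd(s)-1}{d(s)-1}\le\frac{1-M(t)}{1-d(t)}$. Taking the infimum over $t$ yields
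\begin{equation}\label{eq:low}
(s-\lambda)\,d(s)\le a\qquad\text{for every low }s.
\end{equation}
Every $t>1$ is high, by part (iii). For such $t$ we have $M(t)\le a+\lambda d(t)\le a+\lambda M(t)/t$. That is,
\begin{equation}\label{eq:high}
M(t)\le\frac{at}{t-\lambda}\qquad\text{for every }t>1.
\end{equation}
We apply Lemma~\ref{lem:bench} with the constant $\theta=\lambda+\frac a{1+h}\in[\frac12,1]$, and bound its two sums.

\medskip\noindent{\bf The top bidders.}
For $i\in W$ and $r\ge c$,
\[
(r-\theta)q_i(r)\le\int_\theta^\infty\frac\theta{t^2}\,rq_i(r)\one{t\le r}\dd t
\le\int_\theta^\infty\frac\theta{t^2}R_i(t)\dd t.
\]
The quantity $\E\sum_{i\in W}R_i(t)$ is at most $\la\le k$. It is also at most $kM(t)$. Indeed, it is collected through prices of at least $t$, each independent of the value of the bidder who faces it. Use the first bound for $t\le1$, and the second with~\eqref{eq:high} for $t>1$. We obtain
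\begin{equation}\label{eq:top}
\E\sum_{i\in W}P_i(\theta)\le k(1-\theta+\theta h).
\end{equation}

\noindent{\bf The other bidders.}
We have $\sum_{\ell>k}(v_{(\ell)}-\theta)^+=\int_\theta^\infty(N(s)-k)^+\dd s$.

For $\theta<s\le1$ we have $1\le\frac a{s-\lambda}\le2$, and~\eqref{eq:low} gives $d(s)\le\max\{1+\varepsilon,\frac a{s-\lambda}\}$. The count $N(s)$ has mean $kd(s)$ and variance at most $2k$. Hence
\[
\E(N(s)-k)^+\le k\Big(\frac a{s-\lambda}-1+\varepsilon\Big)+\sqrt{2k}.
\]

A price $s>1$ is high, and $d(s)\le M(s)/s\le1/s$. Also,
$(N(s)-k)^+\le\sum_i\one{v_i\ge s}\one{N_{-i}(s)\ge k}$.
By independence and Chebyshev's inequality,
\[
\E(N(s)-k)^+\le kd(s)\cdot\frac{kd(s)}{(\varepsilon k)^2}\le\frac1{\varepsilon^2s^2}.
\]
Both $\sqrt{2k}$ and $\varepsilon^{-2}$ are $O(\varepsilon k)$. Integrating over $s$ gives
\begin{equation}\label{eq:bottom}
\E\sum_{\ell>k}(v_{(\ell)}-\theta)^+\le k\big(a\ln(1+h)-(1-\theta)+O(\varepsilon)\big).
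\end{equation}

Now add $k\theta$,~\eqref{eq:top} and~\eqref{eq:bottom}. Since $\theta(1+h)=1+\lambda h$,
\[
\opt/k\le\theta(1+h)+a\ln(1+h)+O(\varepsilon)=1+f(a)+O(\varepsilon)\le\Gamma+O(\varepsilon).
\]
As $\lapfix=(1-7\varepsilon)k$, the theorem follows.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:fluid}}
(i) Consider the auction that jumps to $t$ as soon as the cutoff reaches $s$. Fix a bidder $i$, and let
\begin{align*}
X&=k-N_{-i}(t),& X_0&=k(1-d(t))\ge\varepsilon k,\\
Y&=N_{-i}(s)+1-k,& Y_0&=k(d(s)-1)\ge\varepsilon k.
\end{align*}
The means of $X$ and $Y$ are within $1$ of $X_0$ and $Y_0$. Their variances are at most $k$ and $Y_0+k$. Since $\varepsilon^5k=1$, Markov's inequality for the squared deviations gives
\begin{align*}
\Prob[|X-X_0|>\varepsilon X_0]&\le\frac{k+1}{\varepsilon^2X_0^2}\le2\varepsilon,\\
\Prob[|Y-Y_0|>\varepsilon Y_0]&\le\frac{Y_0+k+1}{\varepsilon^2Y_0^2}\le3\varepsilon.
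\end{align*}
Suppose that neither deviation occurs. Then $X,Y>0$, so at least $k$ other bidders reach $s$ and fewer than $k$ reach $t$. Bidder $i$ therefore faces the price $s$ with probability $\frac X{X+Y}\ge(1-2\varepsilon)\alpha$. She faces her optimal price $r_i\ge t$ with probability $\frac Y{X+Y}\ge(1-2\varepsilon)(1-\alpha)$. Both $X$ and $Y$ are independent of $v_i$. Summing over $i$, the revenue is at least
$(1-7\varepsilon)k\big(\alpha sd(s)+(1-\alpha)M(t)\big)$.

(ii) With probability at least $1-2\varepsilon$ we have $X>0$, so the $k$-th highest of the other values is below $t$. In that case \la\ can offer $i$ any price $r\ge t$. Hence $\la\ge(1-2\varepsilon)kM(t)$.

(iii) Suppose that $d(p)>1-\varepsilon$. Offering $\max\{p,c\}$ to each bidder of $W$ shows that $\la\ge p\,\E\min\{k,N(p)\}$. By Chebyshev's inequality, $N(p)\ge(1-\varepsilon)kd(p)\ge(1-2\varepsilon)k$, except with probability at most $1/(\varepsilon^2kd(p))\le\varepsilon$. Thus $\la\ge(1-3\varepsilon)kp$, and so $p\le V$.
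\end{proofof}

\subsection{Tightness}

The hard instance makes~\eqref{eq:low} and~\eqref{eq:high} nearly tight together. Fix $a\in(0,1)$ and let $H=k^{1/4}$. Let $\mu(t)=at/(t-\lambda)$, which decreases from $\mu(1)=1$. There are $2k$ independent bidders.
\begin{itemize}
\item \emph{Strong} bidder $i\in\{1,\dots,k\}$ has the cap $\kappa_i=\max\{t\in[1,H]:\mu(t)\ge i/k\}$. Her value lies in $[1,\kappa_i]$, and $\Prob[v_i\ge r]=1/r$ on this interval.
\item \emph{Weak} bidder $j\in\{1,\dots,k\}$ has the deterministic value $\lambda+\frac{ak}{k+j}<1$.
\end{itemize}
For $t\in[1,H]$, exactly $\lfloor k\mu(t)\rfloor$ caps are at least $t$.

\begin{theorem}\label{thm:tight}
On this instance, $\lap\le k+k^{3/4}$ and $\opt\ge(1+f(a)-o(1))k$ as $k\to\infty$. Consequently, the infima of $\lap/\opt$ and of $\lapfix/\opt$ over independent priors both converge to $1/\Gamma$.
\end{theorem}

\begin{proof}
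Offer each strong bidder her cap. This earns $k$ in expectation. Let $Z$ be the number of refusals, and offer weak bidder $j$ her known value if $j\le Z$. This mechanism is feasible, DSIC and IR. The variance of $Z$ is at most $k$, and
\[
\E Z=\sum_i\Big(1-\frac1{\kappa_i}\Big)=\int_1^H\frac{\lfloor k\mu(t)\rfloor}{t^2}\dd t=(h-o(1))k.
\]
So $Z/k\to h$ in probability. The revenue divided by $k$ therefore tends to
$1+\int_0^h(\lambda+\frac a{1+x})\dd x=1+f(a)$.

Now take any \lap\ auction, and fix the coins that it uses for cutoffs and prices. Only weak bidders leave before the last step, so that step is the same at all profiles. Suppose that it is continuous, or a jump to some $t\le1$. Then only strong bidders can buy, and each pays at most $1$ in expectation.

Suppose instead that it is a jump from $s$ to $t>1$ with $m>k$ active bidders. The $m$-th highest value is at least $s$, so
\begin{equation}\label{eq:ms}
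ms\le ak+\lambda m.
\end{equation}
No price above $t$ earns more from a strong bidder than $t$ does, so we may take all $r_i=t$. Let $N=N(t)\le k$ and $\beta=\frac{k-N}{m-N}\in[0,1]$. The revenue is
\[
ks+(t-s)\frac{N(m-k)}{m-N+1}\ \le\ ks+(t-s)\frac{N(m-k)}{m-N}\ =\ \beta\,ms+(1-\beta)\,tN.
\]
If $t>H$, then $N=0$. Otherwise $\E N\le k\mu(t)/t=ak/(t-\lambda)$. In both cases
\[
tN\le ak+\lambda N+H(N-\E N)^+.
\]
Combine this with~\eqref{eq:ms} and the identity $\beta m+(1-\beta)N=k$. The expected revenue is at most
$ak+\lambda k+H\,\E(N-\E N)^+\le k+k^{3/4}$.

The last assertion follows from Theorem~\ref{thm:ind}, by letting $f(a)$ approach $\Gamma-1$.\qed
\end{proof}

\appendix

\section{Truthfulness of Multi-Unit \lap}\label{app:truth}

\begin{proofof}{Theorem~\ref{thm:truth}}
Fix a bidder $i$, the other bids, and the coins that the seller uses for cutoffs and prices. Consider the reference run in which $i$ never leaves. Whatever $i$ bids, the actual run agrees with it for as long as she is active.

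If she leaves before the last step of the reference run, then at least $k$ others remain active after her departure. She gets nothing, since even a jump that ends the auction at that moment has no spare unit. It remains to examine the last step of the reference run.

Suppose that it is a continuous departure at cutoff $\tau$. If $i$ stays, she is offered a price $r_i\ge\tau$ that does not depend on her bid. If she leaves earlier, her bid is at most $\tau$. She therefore faces the posted price $r_i$.

Suppose that it is a jump from $s$ to $t$, with $m$ active bidders including $i$, and that $N'\le k-1$ of the others survive. Let $\rho=\frac{k-N'}{m-N'}$. If $i$ leaves before this jump, her bid is at most $s$. If she leaves in it, she buys at price $s$ with probability $\rho$. If she survives, then $N=N'+1$. She is then offered $s$ with the same probability $\rho$, and $r_i\ge t$ otherwise. She therefore faces the price $s$ with probability $\rho$ and the price $r_i$ with probability $1-\rho$.

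In both cases her outcome is that of a random posted price whose distribution does not depend on her bid. She buys if her bid exceeds the price, and does not buy if it is lower. Such a mechanism is DSIC and IR, however ties are resolved.
\end{proofof}

\end{document}
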